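# THE INTEGRATED SQUARE ERROR OF KERNEL DENSITY ESTIMATORS UNDER SINGULAR DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated square deviation of a kernel density estimator from its mean, for stationary processes that are $L_2$-stable with respect to an α-mixing sequence. We assume a bounded marginal density, sufficiently fast polynomial decay of the dependence coefficients, and conditions on the kernel and bandwidth. Two observations need not have a joint density. The statistic is shown to be asymptotically normal after a bandwidth-dependent standardization. It has the i.i.d. limit law if and only if, at each fixed lag, the best probability of predicting an observation from an earlier one tends to zero when both are rounded to the bandwidth. The limiting variance is computed under a rectifiability condition on the laws of pairs. For Andrews' Bernoulli autoregression and the Gaussian kernel it is about 3.65 times the i.i.d. value. Rearranging the moving average coefficients of this process can restore the i.i.d. limit or leave no limit law at all.

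*Key words and phrases:* α-mixing, Bickel–Rosenblatt statistic, discrete innovations, kernel density estimators, rectifiable measure, stable stationary process.

## 1. Introduction

At finitely many points, a kernel density estimator computed from a weakly dependent sample usually has the same limit law as under independence. This was proved by Robinson (1983) for α-mixing sequences and by Hallin and Tran (1996) for linear processes. Lu (2001) gave a common treatment in the framework that we use here.

DEFINITION 0. For σ-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$. A stationary sequence $\{Z_t\}$ with past $\mathcal F_t=\sigma(Z_s,s\le t)$ is α-mixing if $\alpha(k)=\alpha(\mathcal F_0,\sigma(Z_s,s\ge k))\to0$.

DEFINITION 1. A real process $X_t=g(Z_t,Z_{t-1},\dots)$ is $L_2$-stable with respect to $\{Z_t\}$ if there are approximations $X_t^{(m)}=g_m(Z_t,\dots,Z_{t-m+1})$ with $v(m)=E|X_t-X_t^{(m)}|^2\to0$.

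Lu motivates this class by the non-mixing process of Andrews (1984),
$$X_t=\tfrac12X_{t-1}+Z_t,\qquad Z_t\ \text{i.i.d.},\quad P(Z_t=\pm1)=\tfrac12.\tag{1.1}$$
However, his theorems require bounded joint densities for pairs of observations (his Assumption 4(ii)), as do the later theorems of Bardet *et al.* (2008) and El Machkouri (2014). This excludes (1.1). Although $X_0$ is uniform on $[-2,2]$, the pair $(X_0,X_j)$ lies on $2^j$ line segments.

The joint density assumption is what makes Lu's limiting covariance matrix diagonal. In (1.1), a surplus of observations near $x$ produces a surplus near $x/2\pm1$. Such pairs of points form a null set, so one might expect them not to affect an integrated measure of error. We ask whether this is so. *For exactly which stable processes does the integrated square error behave as under independence, and what happens for the others?*

For independent data, the limit law is due to Bickel and Rosenblatt (1973) and Hall (1984). Takahata and Yoshihara (1987), Tenreiro (1997) and Neumann and Paparoditis (2000) treat absolutely regular sequences. Under their conditions on joint densities, the quadratic part of the error keeps its i.i.d. variance. For dynamical systems, Denker and Gordin (2014) consider von Mises statistics with a fixed kernel, and Baker and Todd (2026) study limits of normalized counts of close pairs.

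The closest precedent for the effect found below is Good's (1953) observation that Pearson's statistic for overlapping words in a random sequence is not asymptotically chi-squared. The dyadic histogram counts of (1.1) are such word counts. We know of no earlier necessary and sufficient condition on the process for the i.i.d. limit.

Section 2 states the central limit theorem, the criterion, and a test whose level does not depend on whether the criterion holds. Section 3 treats particular models, including (1.1). Section 4 expresses the variance through the geometry of the laws of pairs. The theorems of Section 2 are proved in Section 5.

## 2. General result

Let $Y_t=(X_{t-d+1},\dots,X_t)^\top$ have density $f$. Given $Y_1,\dots,Y_n$ and a bandwidth $h=h_n$, put
$$f_n(y)=\frac1{nh^d}\sum_{t=1}^nK\Big(\frac{y-Y_t}h\Big),\qquad I_n=\int(f_n-Ef_n)^2,\qquad T_n=nh^{d/2}(I_n-EI_n).$$
The letter $C$ denotes constants that do not depend on $n$.

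ASSUMPTION 1. $\alpha(k)=O(k^{-a})$ for some $a>7$.

ASSUMPTION 2. $v(m)=O(m^{-b})$ for some $b>14$, and $f$ is bounded.

ASSUMPTION 3. $K$ is a bounded probability density, $Q(x)=\sup_{|y|\ge|x|}K(y)$ is integrable, and $\int(K(x+u)-K(x))^2dx\le C|u|^2$.

ASSUMPTION 4. $h\to0$, and $nh^{d+3\eta}\to\infty$ for some
$$\eta>\eta_0=\max\{d/(2a-2),\ (d+2)/(b-2)\}.$$

*Remark 1.* Since $\eta_0<d/4$, Assumption 4 holds whenever $h\to0$ and $nh^{7d/4}\to\infty$. If $\alpha$ and $v$ decay geometrically, it is enough that $h\to0$ and $nh^{d+\varepsilon}\to\infty$ for some $\varepsilon>0$. The Gaussian and Epanechnikov kernels satisfy Assumption 3. We do not claim that the exponents 7 and 14 are optimal.

Let $L(u)=\int K(x)K(x+u)dx$. This is an even continuous probability density with $L(0)>0$ and $L(u)\le2Q(u/2)$. Under independence, $T_n$ has limiting variance
$$\sigma_0^2=2\int f^2\int L^2 .$$
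The counterpart of Lu's covariance matrix is the kernel
$$\Sigma_h(x,y)=h^{-d}\sum_{j\in\mathbb Z}\operatorname{Cov}\Big(K\Big(\frac{x-Y_0}h\Big),K\Big(\frac{y-Y_j}h\Big)\Big).$$
The series converges in $L^2$ by Lemma 4 below. With $\{Y_t'\}$ an independent copy of $\{Y_t\}$, define
$$\sigma^2(h)=2h^{-d}\iint\Sigma_h^2,\qquad \gamma_{jk}(h)=h^{-d}E\Big[L\Big(\frac{Y_0-Y_0'}h\Big)L\Big(\frac{Y_j-Y_k'}h\Big)\Big].$$
By symmetry and stationarity, $\gamma_{jk}=\gamma_{kj}=\gamma_{-j,-k}\ge0$.

THEOREM 1. *Under Assumptions 1–4, $T_n/\sigma(h)\xrightarrow{\mathcal L}N(0,1)$. Moreover,*
$$\sigma_0^2\le\liminf_n\sigma^2(h)\le\limsup_n\sigma^2(h)<\infty,\tag{2.1}$$
*and, with $C$ independent of $M\ge1$,*
$$\limsup_n\Big|\sigma^2(h)-2\sum_{|j|,|k|\le M}\gamma_{jk}(h)\Big|\le CM^{-1/2}.\tag{2.2}$$
*If the differences $Y_j-Y_0$, $j\ge1$, have uniformly bounded densities, then $EI_n$ may be replaced by $(nh^d)^{-1}\int K^2$ in $T_n$.*

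To state the criterion, let $[y]_h\in\mathbb Z^d$ be the coordinatewise integer part of $y/h$, and set
$$\pi_j(h)=\max_{F:\mathbb Z^d\to\mathbb Z^d}P\big([Y_j]_h=F([Y_0]_h)\big).$$
This is the best probability of guessing the grid cell of $Y_j$ from that of $Y_0$. It does not involve $K$.

THEOREM 2. *Under Assumptions 1–4,*
$$T_n\xrightarrow{\mathcal L}N(0,\sigma_0^2)\tag{2.3}$$
*if and only if $\pi_j(h_n)\to0$ for every $j\ge1$. If $\liminf_n\pi_j(h_n)>0$ for some $j\ge1$, then $\liminf_n\sigma^2(h_n)>\sigma_0^2$. Both assertions also hold along any subsequence.*

When the criterion fails, the usual critical values for testing $f=f_0$ are too small. The following test avoids the problem. Fix $J\ge3$. Let $f_{n,i}$ be the estimator with bandwidth $h_n$ computed from the $Y_t$ with $(i-1)n/J<t\le in/J$, and put
$$U_{il}=\int(f_{n,i}-Ef_n)(f_{n,l}-Ef_n),\qquad 1\le l<i\le J .$$
These quantities are computable under the null hypothesis, which determines $Ef_n$.

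THEOREM 3. *Under Assumptions 1–4, the variables $\sqrt2\,nh^{d/2}U_{il}/(J\sigma(h))$ converge jointly in law to independent standard normal variables. Hence the one-sample $t$-statistic of the $U_{il}$ has a limiting Student law with $J(J-1)/2-1$ degrees of freedom.*

The use of a $t$-statistic built from a fixed number of subsamples follows Ibragimov and Müller (2010).

## 3. Specific theorems for models in the literature

### 3.1 *Case I: innovations without atoms*

COROLLARY 1. *Let Assumptions 1–4 hold.*

(i) *If, for every $j\ge1$, the conditional law of $Y_j$ given $Y_0$ is almost surely atomless, then (2.3) holds.*

(ii) *If $P(Y_j=F(Y_0))>0$ for some $j\ge1$ and some Lipschitz map $F$, then $\liminf_n\sigma^2(h)>\sigma_0^2$.*

PROOF. For (i), use $\pi_j(h)\le E\max_wP([Y_j]_h=w\mid Y_0)$. The largest mass that an atomless law gives to a cube of side $h$ tends to zero, so $\pi_j(h)\to0$ by dominated convergence. For (ii), $F$ maps each cell into at most $C$ cells, so $\pi_j(h)\ge C^{-1}P(Y_j=F(Y_0))$. Now apply Theorem 2. ∎

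*Remark 2.* The hypothesis of (i) holds if $X_t$ has an atomless law given $\mathcal F_{t-1}$. Thus (2.3) holds for $X_t=\sum_{r\ge0}\lambda_rZ_{t-r}$ with atomless i.i.d. innovations of finite variance, provided that $\lambda_0\ne0$, $\lambda_r=O(r^{-\kappa})$ with $\kappa>15/2$, $f$ is bounded, and Assumptions 3 and 4 hold with $b=2\kappa-1$. Unlike in Hallin and Tran (1996), the innovations may be singular.

Lu's ARMA model with Gaussian ARCH errors is also covered. Its conditional laws are normal with variance bounded below, so $f$ is bounded. Its stable coefficients decay geometrically, and so do the mixing coefficients of the errors (Lu (1996)).

### 3.2 *Case II: autoregressions with atoms*

Let
$$X_t=\lambda_1X_{t-1}+\dots+\lambda_dX_{t-d}+Z_t,\tag{3.1}$$
where the $Z_t$ are i.i.d. with finite variance and the eigenvalues of the companion matrix $\Phi$ have moduli in $(0,1)$. The order equals the dimension of $Y_t$. Hence $Y_j=\Phi^jY_0+W_j$ for $j\ge0$, with $W_j$ independent of $Y_0$. Put $c_j=\sum_wP(W_j=w)^2$.

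THEOREM 4. *In model (3.1), suppose that $Y_0$ has a bounded density $f$, Assumption 3 holds, $h\to0$, and $nh^{d+\varepsilon}\to\infty$ for some $\varepsilon>0$. Then*
$$nh^{d/2}\Big(I_n-\frac1{nh^d}\int K^2\Big)\xrightarrow{\mathcal L}N(0,\sigma^2),\qquad \sigma^2=\sigma_0^2+4\Big(\int f^2\Big)\sum_{j\ge1}c_j\int L(u)L(\Phi^ju)\,du .$$
*In particular, $\sigma^2>\sigma_0^2$ if and only if $Z_0$ has an atom.*

PROOF. Theorem 1 applies because $v$ decays geometrically. For $j,k\ge0$, substitute $Y_0'=y$ and $Y_0=y+hu$. With $\Delta(y)=(\Phi^j-\Phi^k)y+W_j-W_k'$, this gives
$$\gamma_{jk}(h)=\iint f(y+hu)f(y)L(u)\,EL\big(\Phi^ju+\Delta(y)/h\big)\,du\,dy .$$
By continuity of translation in $L^1$, replacing $f(y+hu)$ by $f(y)$ changes this by $o(1)$. Since $L$ vanishes at infinity,
$$\gamma_{jk}(h)\to\int f^2(y)P(\Delta(y)=0)\,dy\int L(u)L(\Phi^ju)\,du .$$
For $j=k$ the probability is $c_j$. For $j\ne k$ we have $\Phi^j\ne\Phi^k$, so the probability vanishes for almost every $y$ by Fubini's theorem.

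For indices of opposite signs, let $j,k\ge1$. Stationarity and the substitution $Y_0=Y_k'+hu$ give
$$\gamma_{j,-k}(h)=h^{-d}E\Big[L\Big(\frac{Y_0-Y_k'}h\Big)L\Big(\frac{Y_j-Y_0'}h\Big)\Big]\le\|f\|_\infty\int L(u)\,EL(\Phi^ju+\Delta'/h)\,du,$$
where $\Delta'=(\Phi^{j+k}-I)Y_0'+\Phi^jW_k'+W_j$. This vector has a density, so the bound tends to zero. By (2.2), $\sigma^2(h)\to\sigma^2$.

The density of $Y_j-Y_0$ is at most $\|f\|_\infty/|\det(I-\Phi^j)|$, which is bounded in $j\ge1$. This justifies the centering. Finally, $c_1>0$ if $Z_0$ has an atom, and otherwise every $W_j$, $j\ge1$, is atomless. ∎

*Remark 3.* For (1.1) we have $c_j=2^{-j}$. With the Gaussian kernel,
$$\sigma^2/\sigma_0^2=1+2\sqrt2\sum_{j\ge1}(4^j+1)^{-1/2}\approx3.65 .$$
The one-sided Bickel–Rosenblatt test of nominal level 5% therefore has limiting level about 19%.

*Remark 4.* The effect also occurs under mixing. In the model of Gaver and Lewis (1980), $X_t=\lambda X_{t-1}+Z_t$, where $Z_t$ is zero with probability $\lambda\in(0,1)$ and standard exponential otherwise. This process has a standard exponential marginal and is α-mixing (Athreya and Pantula (1986)). Here $c_j=\lambda^{2j}$, so $\sigma^2/\sigma_0^2$ takes every value in $(1,\infty)$ as $\lambda$ varies.

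### 3.3 *Case III: rearrangements of Andrews' process*

Conditional atoms do not by themselves decide the question. Let the $Z_t$ be i.i.d. and uniform on $\{0,1\}$. For a permutation $\tau$ of the positive integers, put
$$X_t=\sum_{i\ge1}2^{-i}Z_{t-\tau(i)}.\tag{3.2}$$
For every $\tau$, the variable $X_t$ is uniform on $[0,1]$ and determines all earlier observations, so the process is not α-mixing. Given $X_0$, the variable $X_j$ takes only $2^j$ values. The identity permutation gives (1.1), up to an affine transformation and a time shift.

THEOREM 5. *There are permutations $\tau_1,\tau_2$ for which $v$ decays geometrically and the following holds for $d=1$, every kernel satisfying Assumption 3, and every bandwidth $h_n=n^{-\kappa}$ with $0<\kappa<1$. Under $\tau_1$, (2.3) holds. Under $\tau_2$, $T_n$ has no limit law.*

PROOF. Let $D$ be a set of perfect squares. Give the integer $r$ weight $2r$ if $r\in D$ and weight $r$ otherwise. Let $\tau$ list the positive integers by increasing weight, breaking ties by size. Every non-square below $r$ precedes $r$, so $\tau^{-1}(r)\ge r-\sqrt r$. Hence $v$ decays geometrically and Theorem 2 applies.

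Put $A_k=\{\tau(1),\dots,\tau(k)\}$. Knowing $[X_t]_{2^{-k}}$ is equivalent to knowing $Z_{t-r}$ for $r\in A_k$. Therefore
$$\pi_j(2^{-k})=2^{-|A_k\setminus(A_k+j)|}.$$
Let $m$ be the weight of $\tau(k)$, and put $D_m=D\cap(m/2,m]$. Up to one element, $A_k$ equals $\{1,\dots,m\}\setminus D_m$. For fixed $j$ and large $m$, the points of $D_m$ are more than $j$ apart. Thus $A_k\setminus(A_k+j)$ differs from $D_m+j$ by a bounded number of elements.

If $2^{-k-1}<h\le2^{-k}$, each cell of either grid meets at most three cells of the other. So $\pi_j(h)$ and $\pi_j(2^{-k})$ agree within a factor 9. Consequently, for each fixed $j$, the ratio $\pi_j(h)/2^{-|D_m|}$ is bounded away from zero and infinity.

For $\tau_1$, let $D$ consist of all squares. Then $|D_m|\to\infty$, and (2.3) follows.

For $\tau_2$, let $D$ consist of the squares in $\bigcup_{l\ge1}[16^l,2\cdot16^l]$. The non-squares $2\cdot16^l$ and $8\cdot16^l$ both occur as weights. Along the first sequence $|D_m|\to\infty$, and along the second $D_m$ is empty. Every interval $(2^{-k-1},2^{-k}]$ contains some $h_n$. By Theorem 2, (2.3) holds along one subsequence and fails along another. ∎

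## 4. An explicit variance in the general setting

Let $\mu_j$ be the law of $(Y_0,Y_j)$ on $\mathbb R^{2d}$, and let $\mathcal H^d$ be $d$-dimensional Hausdorff measure. A Borel set is called rectifiable if countably many Lipschitz images of $\mathbb R^d$ cover it up to an $\mathcal H^d$-null set.

ASSUMPTION 5. There is a rectifiable set $\mathcal M\subset\mathbb R^{2d}$ such that $\mu_j(B\setminus\mathcal M)=0$ for every $j\in\mathbb Z$ and every Borel set $B$ with $\mathcal H^d(B)<\infty$.

For example, each $\mu_j$ may be the sum of an absolutely continuous measure and a measure carried by countably many Lipschitz graphs.

An $\mathcal H^d$-null set projects to a Lebesgue-null subset of $\mathbb R^d$, so it is $\mu_j$-null. Hence $\mu_j$ has a density $\theta_j$ with respect to $\mathcal H^d$ on $\mathcal M$. Let $P_z$ be the approximate tangent $d$-plane of $\mathcal M$ at $z$, regarded as a linear subspace, and put $\Lambda(u,w)=L(u)L(w)$.

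THEOREM 6. *Under Assumptions 1–5, $T_n\xrightarrow{\mathcal L}N(0,\sigma^2)$, where*
$$\sigma^2=2\int_{\mathcal M}\Big(\sum_{j\in\mathbb Z}\theta_j(z)\Big)^2\Big(\int_{P_z}\Lambda\,d\mathcal H^d\Big)\,d\mathcal H^d(z)<\infty .$$

PROOF. Fix $M$. Let $\nu=\sum_{|j|\le M}\mu_j$, let $\nu_1$ be its restriction to $\mathcal M$, and let $\nu_2=\nu-\nu_1$. The form
$$\mathcal E(\mu,\mu')=h^{-d}\iint\Lambda((z'-z)/h)\,d\mu(z)\,d\mu'(z')$$
is positive semidefinite, because $\Lambda$ is the autocorrelation of $K\otimes K$. Also $\mathcal E(\nu,\nu)=\sum_{|j|,|k|\le M}\gamma_{jk}(h)$.

Define $\nu_i^{z,h}(B)=h^{-d}\nu_i(z+hB)$, so that $\mathcal E(\nu_i,\nu_i)=\int(\int\Lambda\,d\nu_i^{z,h})\,d\nu_i(z)$. Both marginals of $\nu_i^{z,h}$ have densities bounded by $(2M+1)\|f\|_\infty$. The inner integral is therefore uniformly bounded, and the region $\max(|u|,|w|)>\rho$ contributes at most $C\int_{|u|>\rho}L$ to it. Thus vague convergence of $\nu_i^{z,h}$ implies convergence of the inner integral.

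We use two facts from Ambrosio *et al.* (2000). First, rectifiable measures have tangent planes (Theorem 2.83 and Proposition 2.85): for $\nu_1$-almost every $z$, the measure $\nu_1^{z,h}$ converges vaguely to $\sum_{|j|\le M}\theta_j(z)$ times $\mathcal H^d$ on $P_z$. Second, for each $t>0$, the set
$$\{z:\limsup_{r\to0}r^{-d}\nu_2(\{z':|z'-z|\le r\})>t\}$$
has finite $\mathcal H^d$-measure (Theorem 2.56). By Assumption 5 this set is $\nu_2$-null. Hence $\nu_2^{z,h}\to0$ vaguely for $\nu_2$-almost every $z$.

Dominated convergence now gives $\mathcal E(\nu_2,\nu_2)\to0$. It also shows that $2\mathcal E(\nu_1,\nu_1)$ tends to the stated expression with the sum restricted to $|j|\le M$. The cross term tends to zero by the Cauchy–Schwarz inequality. Let $M\to\infty$, and use monotone convergence and Theorem 1. ∎

*Remark 5.* The measure $\mu_0$ lies on the diagonal, and by itself it contributes $\sigma_0^2$. Thus (2.3) holds under Assumptions 1–4 if no $\mu_j$, $j\ge1$, charges a set of finite $\mathcal H^d$-measure. Theorem 5 shows that some condition such as Assumption 5 is needed for a limit to exist.

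## 5. Proofs for the theorems in Section 2

Assumptions 1–4 hold throughout. All Hilbert spaces are real and separable, and $\|\cdot\|$ denotes the Hilbert norm. For a function of two variables, this is the Hilbert–Schmidt norm of the associated operator.

### 5.1 *Basic lemmas*

LEMMA 1 (Dehling and Philipp (1982)). *If $A$ and $B$ are random elements of the unit ball of a Hilbert space, then*
$$|E\langle A,B\rangle-\langle EA,EB\rangle|\le C\alpha(\sigma(A),\sigma(B)),$$
*where $C$ is an absolute constant.*

For $r>0$ and $k\ge1$, put $\delta_r(k)=k^{-a}+r^{-1}k^{-b/2}$.

LEMMA 2. *Let $A$ be Hilbert-valued and $\mathcal F_t$-measurable, with $\|A\|\le1$. Let $B=F(Y_{t_1},\dots,Y_{t_m})$, where $m\le8$, all $t_i\ge t+k$, and $F$ is Hilbert-valued, bounded by 1 and Lipschitz with constant $1/r$. For every bilinear form $\beta$ of norm at most 1,*
$$|E\beta(A,B)-\beta(EA,EB)|\le C\delta_r(k).$$
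*The same holds if the $Y_{t_i}$ come from up to eight independent copies of the process and $\mathcal F_t$ is their joint past.*

PROOF. The bound is trivial for $k<4d$. Otherwise replace every $X_s$ in $B$ by $X_s^{(\lfloor k/2\rfloor)}$. This changes $B$ by at most $Cr^{-1}k^{-b/2}$ in mean. The new variable depends only on the $Z_s$ with $s\ge t+k/4$. Represent $\beta$ by an operator and apply Lemma 1. For the last assertion, eight independent copies of $\{Z_t\}$ have joint mixing coefficient at most $8\alpha(k)$ (Bradley (2005), Theorem 5.1). ∎

### 5.2 *Technical lemmas*

Decreasing $\eta$ if necessary, assume $\eta_0<\eta<d/4$. Put $q=\lceil h^{-\eta}\rceil$ and $\omega=nh^{d/2}$. Then
$$qh^{d/4}\to0,\qquad q\delta_h(q)=o(h^{d/2}),\qquad \frac{q^3}{nh^d}\to0,\qquad \frac{q^5}\omega=\frac{q^3}{nh^d}\,q^2h^{d/2}\to0.\tag{5.1}$$

Let $\varphi(y)=h^{-d/2}K((\cdot-y)/h)\in L^2(\mathbb R^d)$. This map has constant norm, is Lipschitz with constant $C/h$, and satisfies
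$$\langle\varphi(x),\varphi(y)\rangle=L((x-y)/h),\qquad \sup_xEL((x-Y_0)/h)\le\|f\|_\infty h^d.\tag{5.2}$$
Write $\xi_t=\varphi(Y_t)-E\varphi(Y_t)$, so that $n^2h^dI_n=\|\sum_{t=1}^n\xi_t\|^2$.

A *contraction* of a function of $x_1,\dots,x_m$ is obtained by choosing some disjoint pairs of variables (possibly none), equating the two variables in each pair, and integrating over them. The other variables are called *free*. If none is free, the norm of the contraction means its absolute value.

LEMMA 3. *Let $2\le m\le8$, and let each of $S_1,\dots,S_m$ be the sum of the $\xi_t$ over a subset of $\{1,\dots,n\}$. Every contraction of the joint cumulant $\operatorname{cum}(S_1(x_1),\dots,S_m(x_m))$ has norm at most $Cnq^{m-1}$. If it has a free variable, its norm is at most $Cnq^{m-1}h^{d/2}$.*

PROOF. Fix $t_1,\dots,t_m$. Let $c$ be the corresponding contraction of $\operatorname{cum}(\xi_{t_1}(x_1),\dots,\xi_{t_m}(x_m))$. Centering does not affect this cumulant. By the moment formula for cumulants, $c$ is a fixed linear combination, over partitions of $\{1,\dots,m\}$, of terms
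$$E\Big[\prod_{\text{pairs }(i,i')}\langle\varphi(V_i),\varphi(V_{i'})\rangle\bigotimes_{i\text{ free}}\varphi(V_i)\Big].\tag{5.3}$$
Here each class of the partition is assigned an independent copy of the process, and $V_i$ is $Y_{t_i}$ in the copy assigned to the class of $i$.

Each term has norm at most $C$. If $i$ is free, write the squared norm of (5.3) using an independent copy $(V_1',\dots,V_m')$. It is at most $CEL((V_i-V_i')/h)\le Ch^d$. Thus $\|c\|\le C$ always, and $\|c\|\le Ch^{d/2}$ if there is a free variable.

Suppose that the largest gap between consecutive ordered $t_i$ is $k\ge1$. Split the indices at this gap into an early and a late group. Let $A$ be the product of the inner products for pairs within the early group, multiplied by the tensor product of the remaining early $\varphi(V_i)$. Define $B$ in the same way from the late group. Then (5.3) equals $E\Psi(A,B)$, where the bilinear map $\Psi$ integrates out the pairs that cross the gap. By the Cauchy–Schwarz inequality, $\|\Psi(A,B)\|\le\|A\|\|B\|$.

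Testing against unit vectors and applying Lemma 2 gives
$$\|E\Psi(A,B)-\Psi(EA,EB)\|\le C\delta_h(k).$$
The linear combination of the terms $\Psi(EA,EB)$ is the contracted cumulant of a system in which the two groups are independent. It is therefore zero, and
$$\|c\|\le C\delta_h(k).\tag{5.4}$$

At most $Cnq^{m-1}$ tuples have largest gap at most $q$, and at most $Cnk^{m-2}$ have largest gap $k$. Since $a$ and $b/2$ exceed 7,
$$\sum_{k>q}k^{m-2}\delta_h(k)\le Cq^{m-1}\delta_h(q)\le Cq^{m-1}h^{d/2}.$$
Summing over the tuples proves the lemma. ∎

Put $\Gamma_j=E\,\xi_0\otimes\xi_j$ and $H_j=E\,\varphi(Y_0)\otimes\varphi(Y_j)$. Then $\Gamma_{-j}$ is the transpose of $\Gamma_j$, and $\Sigma_h=\sum_j\Gamma_j$. By (5.2),
$$\langle H_j,H_k\rangle=h^d\gamma_{jk}(h),\qquad \|\Gamma_j-H_j\|=\|E\varphi(Y_0)\|^2\le Ch^d.\tag{5.5}$$
The next lemma takes the place of the joint density assumption. It shows that large lags contribute little, however singular their laws are.

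LEMMA 4. *We have $\sum_j\|\Gamma_j\|=O(h^{d/2})$ and, with $C$ independent of $M$,*
$$\limsup_n\,h^{-d/2}\sum_{|j|>M}\|\Gamma_j\|\le CM^{-1/2}.\tag{5.6}$$
*The operator norm of $\Sigma_h$ is $o(h^{d/2})$, and (2.1) and (2.2) hold.*

PROOF. Let $j\ge1$. We decouple $Y_j$ from $Y_0$ at the coarser scale $r=\max(h^{1/2},j^{-b/(2d+2)})$. Since $Q$ is radially nonincreasing and integrable, $L(u)\le C|u|^{-d}$. Treating $|u|\le r$ and $|u|>r$ separately, and using $h/r\le r$, we get
$$L(u/h)\le Ce^{-|u|^2/r^2}+Cr^d.$$
Let $\psi(y)$ be the function $\exp(-2|\cdot-y|^2/r^2)$ normalized in $L^2$. Then $\langle\psi(x),\psi(y)\rangle=e^{-|x-y|^2/r^2}$, and $\psi$ is Lipschitz with constant $\sqrt2/r$. By (5.2), the variable
$$A=h^{-d}E\big[L((Y_0-Y_0')/h)\,\psi(Y_j')\mid Y_0\big]$$
has norm at most $\|f\|_\infty$. Since $\langle\psi(x),E\psi(Y_j)\rangle\le Cr^d$ for every $x$, we also have $\langle EA,E\psi(Y_j)\rangle\le Cr^d$. Lemma 2 yields
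$$\gamma_{jj}(h)\le CE\langle A,\psi(Y_j)\rangle+Cr^d\le C(r^d+\delta_r(j))\le C(h^{d/2}+j^{-3}).$$
The last step uses $bd/(2d+2)>3$.

By (5.5), it follows that $\|\Gamma_j\|\le Ch^{d/2}(h^{d/4}+j^{-3/2})$. Use this bound for $j\le q$. For $j>q$, use $\|\Gamma_j\|\le C\delta_h(j)$, which is a case of (5.4). Then (5.1) gives (5.6). Moreover,
$$\gamma_{00}(h)=\iint L^2(u)f(y+hu)f(y)\,dy\,du\to\sigma_0^2/2,\tag{5.7}$$
so $\sum_j\|\Gamma_j\|=O(h^{d/2})$. This bound, (5.5) and (5.6) give (2.2) and the upper bound in (2.1). The lower bound follows from (2.2), (5.7) and $\gamma_{jk}\ge0$.

Finally, Young's inequality gives $E\langle\varphi(Y_0),g\rangle^2\le\|f\|_\infty h^d\|g\|^2$ for $g\in L^2$. By the Cauchy–Schwarz inequality, $\|\Gamma_j\|_{\rm op}\le Ch^d$ for all $j$. Hence $\|\Sigma_h\|_{\rm op}\le Cqh^d+Cq\delta_h(q)=o(h^{d/2})$. ∎

For a fixed integer $R\ge1$, let $S_i$ be the sum of the $\xi_t$ over $(i-1)n/R<t\le in/R$. Put $\mathcal G_i=\mathcal F_{\lfloor in/R\rfloor}$ and
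$$G^{(R)}_{il}=\frac R{n\|\Sigma_h\|}\big(\langle S_i,S_l\rangle-E\langle S_i,S_l\rangle\big),\qquad1\le i,l\le R.$$
By (2.1), $n\|\Sigma_h\|$ is of exact order $\omega$. Let $N^{(R)}$ be a symmetric matrix whose entries on and below the diagonal are independent centered normal variables, with variance 2 on the diagonal and 1 elsewhere.

LEMMA 5. (i) *The joint moments of $G^{(R)}$ of order at most four converge to those of $N^{(R)}$.*

(ii) *For $l<i$, $E\langle S_i,S_l\rangle=o(\omega)$ and $E(G^{(R)}_{il}\mid\mathcal G_{i-1})\to0$ in $L^2$.*

PROOF. (i) The coefficient of $\Gamma_j$ in $E\,S_i\otimes S_l$ differs from $1_{\{i=l\}}n/R$ by at most $\min(|j|+1,n)$. By Lemma 4,
$$\big\|E\,S_i\otimes S_l-1_{\{i=l\}}(n/R)\Sigma_h\big\|=o(\omega).\tag{5.8}$$

Consider the joint cumulant of $r$ inner products $\int S_{i_s}(x_s)S_{l_s}(x_s)\,dx_s$, where $s=1,\dots,r$ and $2\le r\le4$. The formula of Leonov and Shiryaev (1959) writes it as a sum over those partitions of the $2r$ factors whose classes connect all $r$ products. Each term is the integral of the product of the cumulants of the classes. Singleton classes contribute zero, so we may suppose that the number $p$ of classes is at most $r$.

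If $p=1$, Lemma 3 bounds the term by
$$Cnq^{2r-1}=C\omega^r\,\frac{q^3}{nh^d}\Big(\frac{q^2}\omega\Big)^{r-2}=o(\omega^r).$$

If $2\le p<r$, first integrate out the variables that occur twice within one class. Each class then gives a contraction, which has a free variable by connectedness. Every remaining variable occurs in exactly two contractions, so repeated use of the Cauchy–Schwarz inequality bounds the integral by the product of their norms. By Lemma 3 and (5.1), this is at most
$$C\omega^pq^{2r-p}=C\omega^rq^r(q/\omega)^{r-p}\le C\omega^rq^5/\omega=o(\omega^r).$$

If $p=r$, the term is the trace of a product of $r$ operators of the form $E\,S_i\otimes S_l$. By (5.8), it equals either zero or $(n/R)^r\operatorname{tr}\Sigma_h^r$, up to $o(\omega^r)$. For $r\ge3$,
$$|\operatorname{tr}\Sigma_h^r|\le\|\Sigma_h\|_{\rm op}^{r-2}\|\Sigma_h\|^2=o(h^{dr/2}).$$
Thus the third and fourth cumulants of $G^{(R)}$ tend to zero. For $r=2$, the two pairings give
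$$\operatorname{Cov}(G^{(R)}_{il},G^{(R)}_{i'l'})\to1_{\{i=i',\,l=l'\}}+1_{\{i=l',\,l=i'\}}.$$

(ii) Apply Lemma 2 with $A$ the unit vector in the direction of $E(\xi_{t+k}\mid\mathcal F_t)$, taking $A=0$ where this vanishes. We get $E\|E(\xi_{t+k}\mid\mathcal F_t)\|\le C\delta_h(k)$. Since $\xi_t$ is bounded, the second moment of this norm is at most $C\min(1,\delta_h(k))$. Hence
$$\big(E\|E(S_i\mid\mathcal G_{i-1})\|^2\big)^{1/2}\le Cq+C\sum_{k>q}\delta_h(k)^{1/2}\le Cq.$$
Lemma 3 gives $E\|S_l\|^2\le Cnq$. As $S_l$ is $\mathcal G_{i-1}$-measurable,
$$E\big|E(\langle S_i,S_l\rangle\mid\mathcal G_{i-1})\big|\le Cn^{1/2}q^{3/2}=o(\omega).$$
This proves the first assertion, and the second in $L^1$. The fourth moments are bounded by (i), so convergence also holds in $L^2$. ∎

LEMMA 6. *For every fixed $J\ge1$, $G^{(J)}\xrightarrow{\mathcal L}N^{(J)}$.*

PROOF. Let $(w_{il})$ be a nonzero symmetric matrix, and put $s^2=2\sum_{i,l}w_{il}^2$. It suffices to show that $V=\sum_{i,l}w_{il}G^{(J)}_{il}$ tends in law to $N(0,s^2)$.

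Divide each block into $k$ parts. Put $R=Jk$ and $\tilde w_{il}=w_{\lceil i/k\rceil,\lceil l/k\rceil}$. Then $V=V_0+\sum_{i=1}^RD_i$, where
$$V_0=\frac1k\sum_i\tilde w_{ii}G^{(R)}_{ii},\qquad D_i=\frac2k\sum_{l<i}\tilde w_{il}G^{(R)}_{il}.$$
Fix $k$. By Lemma 5(i), the joint moments of the $D_i$ up to order four converge to those of independent $N(0,s_i^2)$ variables. Here $s_i^2=4k^{-2}\sum_{l<i}\tilde w_{il}^2\le C/k$ and $\sum_is_i^2=s^2+O(1/k)$. Likewise $EV_0^2\to2k^{-2}\sum_i\tilde w_{ii}^2$. Therefore
$$\limsup_n\Big\{EV_0^2+\sum_iED_i^4+E\Big(\sum_iD_i^2-s^2\Big)^2\Big\}\le C/k,$$
with $C$ independent of $k$. By Lemma 5(ii), the martingale differences $\tilde D_i=D_i-E(D_i\mid\mathcal G_{i-1})$ satisfy $\sum_i(E|D_i-\tilde D_i|^2)^{1/2}\to0$.

Now let $k=k_n\to\infty$ so slowly that both this sum and the expression in braces tend to zero. Then
$$V-\sum_i\tilde D_i\xrightarrow{P}0,\qquad E\max_i\tilde D_i^2\to0,\qquad\sum_i\tilde D_i^2\xrightarrow{P}s^2.$$
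For a martingale difference array, the last two relations imply $\sum_i\tilde D_i\xrightarrow{\mathcal L}N(0,s^2)$ (McLeish (1974), Theorem 2.3). ∎

The last lemma links the variance to prediction.

LEMMA 7. *For $j\ge1$ and $h\le1\le\rho$,*
$$\gamma_{jj}(h)\le C\pi_j(h),\qquad\pi_j(h)\le P(|Y_0|>\rho)+C\rho^{d/2}\gamma_{jj}(h)^{1/2}.$$

PROOF. Let $p(z,w)=P([Y_0]_h=z,[Y_j]_h=w)$ and $e_j=h^{-d}\sum_{z,w}p(z,w)^2$. Then $\pi_j(h)=\sum_z\max_wp(z,w)$. Since $\sum_wp(z,w)\le\|f\|_\infty h^d$, we have $e_j\le C\pi_j(h)$. At most $C\rho^dh^{-d}$ cells meet the ball of radius $\rho$, so the Cauchy–Schwarz inequality gives
$$\pi_j(h)\le P(|Y_0|>\rho)+C\rho^{d/2}e_j^{1/2}.$$

It remains to compare $e_j$ with $\gamma_{jj}$. The numbers $\ell(z)=\sup\{L(u):u\in z+(-1,1)^d\}$ are summable over $\mathbb Z^d$, because $L(u)\le2Q(u/2)$. By Young's inequality,
$$\gamma_{jj}(h)\le h^{-d}\sum_{z,w,z',w'}\ell(z-z')\ell(w-w')p(z,w)p(z',w')\le Ce_j.$$
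Conversely, choose an integer $N$ with $L\ge L(0)/2$ on $[-1/N,1/N]^d$. Divide each grid cell of $\mathbb R^{2d}$ into $N^{2d}$ equal cubes $B$. Then
$$\gamma_{jj}(h)\ge\tfrac14L(0)^2h^{-d}\sum_B\mu_j(B)^2\ge\tfrac14L(0)^2N^{-2d}e_j.\qquad∎$$

### 5.3 *Proofs of Theorems 1–3*

PROOF OF THEOREM 1. Since $T_n/\sigma(h)=G^{(1)}_{11}/\sqrt2$, asymptotic normality follows from Lemma 6. Relations (2.1) and (2.2) are in Lemma 4. For the centering, write
$$nh^dEI_n=\sum_{|j|<n}(1-|j|/n)\,E\langle\xi_0,\xi_j\rangle .$$
By (5.2), $E\langle\xi_0,\xi_j\rangle=EL((Y_j-Y_0)/h)+O(h^d)$. This is $\int K^2+O(h^d)$ for $j=0$. Under the additional hypothesis it is $O(h^d)$, uniformly in $j\ne0$. For $|j|>q$ we use (5.4) instead. Hence
$$nh^dEI_n=\int K^2+O\big(qh^d+q\delta_h(q)\big)=\int K^2+o(h^{d/2}).\qquad∎$$

PROOF OF THEOREM 2. By Theorem 1, (2.3) is equivalent to $\sigma^2(h)\to\sigma_0^2$.

Suppose that $\pi_j(h)\to0$ for every $j\ge1$. Lemma 7 gives $\gamma_{jj}\to0$ for $j\ne0$. By (5.5), $\gamma_{jk}^2\le\gamma_{jj}\gamma_{kk}$, so every $\gamma_{jk}$ other than $\gamma_{00}$ tends to zero. Now (2.2) and (5.7) give $\sigma^2(h)\to\sigma_0^2$.

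Conversely, suppose that $\pi_j(h)\ge c>0$ along a subsequence. Choose $\rho\ge1$ with $P(|Y_0|>\rho)<c/2$. By Lemma 7, $\gamma_{jj}(h)\ge c'>0$ along that subsequence. Since all $\gamma_{jk}$ are nonnegative, (2.2) and (5.7) give $\liminf\sigma^2(h)\ge\sigma_0^2+4c'$ there. Both arguments apply unchanged within any given subsequence. ∎

PROOF OF THEOREM 3. Take $R=J$, and let $n_i\sim n/J$ be the size of the $i$th block. Then $U_{il}=\langle S_i,S_l\rangle/(n_in_lh^d)$. By Lemma 5(ii),
$$\frac{\sqrt2\,nh^{d/2}}{J\sigma(h)}\,U_{il}=(1+o(1))G^{(J)}_{il}+o(1),\qquad l<i.$$
Lemma 6 gives the joint limit. The $t$-statistic is scale invariant, so the last assertion follows from the continuous mapping theorem. ∎

## REFERENCES

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford.

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes, *J. Appl. Probab.*, **21**, 930–934.

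Athreya, K. B. and Pantula, S. G. (1986). A note on strong mixing of ARMA processes, *Statist. Probab. Lett.*, **4**, 187–190.

Baker, S. and Todd, M. (2026). Pair correlation statistics for dynamical systems, arXiv:2606.17880.

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Stat.*, **12**, 154–172.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates, *Ann. Statist.*, **1**, 1071–1095.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, **2**, 107–144.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables, *Ann. Probab.*, **10**, 689–701.

Denker, M. and Gordin, M. (2014). Limit theorems for von Mises statistics of a measure preserving transformation, *Probab. Theory Related Fields*, **160**, 1–45.

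El Machkouri, M. (2014). Kernel density estimation for stationary random fields, *ALEA Lat. Am. J. Probab. Math. Stat.*, **11**, 259–279.

Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes, *Adv. in Appl. Probab.*, **12**, 727–745.

Good, I. J. (1953). The serial test for sampling numbers and other tests for randomness, *Proc. Cambridge Philos. Soc.*, **49**, 276–284.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, **14**, 1–16.

Hallin, M. and Tran, L. T. (1996). Kernel density estimation for linear processes: asymptotic normality and optimal bandwidth derivation, *Ann. Inst. Statist. Math.*, **48**, 429–449.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference, *J. Bus. Econom. Statist.*, **28**, 453–468.

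Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants, *Theory Probab. Appl.*, **4**, 319–329.

Lu, Z. (1996). A note on geometric ergodicity of autoregressive conditional heteroscedasticity (ARCH) model, *Statist. Probab. Lett.*, **30**, 305–311.

Lu, Z. (2001). Asymptotic normality of kernel density estimators under dependence, *Ann. Inst. Statist. Math.*, **53**, 447–468.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles, *Ann. Probab.*, **2**, 620–628.

Neumann, M. H. and Paparoditis, E. (2000). On bootstrapping $L_2$-type statistics in density testing, *Statist. Probab. Lett.*, **50**, 137–147.

Robinson, P. M. (1983). Nonparametric estimators for time series, *J. Time Ser. Anal.*, **4**, 185–207.

Takahata, H. and Yoshihara, K. (1987). Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences, *Yokohama Math. J.*, **35**, 95–111.

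Tenreiro, C. (1997). Loi asymptotique des erreurs quadratiques intégrées des estimateurs à noyau de la densité et de la régression sous des conditions de dépendance, *Portugal. Math.*, **54**, 187–213.
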